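# Least Squares for Optimal Dynamic Treatment Regimes That Choose When to Treat

Claude

*Autonomous unpublished manuscript*

**Summary.** Murphy (2003) showed that, for decisions made at fixed times, the regret functions that determine an optimal regime are the only solution of a system of least squares inequalities. She left continuous time open. We extend her theorem to a bounded number of decisions, some scheduled and the others occurring with bounded intensity, where the regime chooses the times of the latter as well as the treatments. The regret acquires a second component, the cost of waiting, which is tied to the first by a pathwise condition. No Markov property, smoothness in time or model for the benefit-to-go is needed.

We then give an estimator. Suppose that the response is bounded, that the treatments are finite in number, and that their assignment mechanism is known and satisfies a positivity condition. For a correct finite model $\mathcal M$ of bounded regrets with regular waiting costs, the mean squared error is of order $(\log|\mathcal M|/n)^{1/(L+1)}$, where $L$ bounds the number of unscheduled decisions. This rate is minimax for every $L\ge1$. In Lipschitz, nondegenerate parametric models the error is $O(\log n/n)$.

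Key words: Causal inference, counting processes, minimax rates, regret functions, treatment timing

## 1) Introduction

A treatment regime often has to say when to act as well as what to do. A physician who follows a patient with a chronic illness decides when to begin therapy and later when to replace it. In observational records these decisions are scattered over time. A good rule, such as "begin as soon as the marker crosses a threshold", is then followed exactly by nobody in the data.

For decisions at fixed times, Murphy (2003) proposed to model only the regrets, that is, the losses in mean response from making one decision in place of the best one. Her Theorem 2 identifies them by least squares. Among functions whose infimum over treatments is zero, only the true regrets make the regret-corrected response unpredictable from the randomization. The rest of the distribution of statuses and response can be left unspecified. In her discussion she asks for a continuous time version.

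Later work has strengthened the method while keeping fixed decision times. Robins (2004) gave doubly robust and efficient estimating equations, and Henderson, Ansell and Alshibani (2010) gave a regression formulation. Lewis and Syrgkanis (2021) proved finite sample bounds for a related sequence of least squares problems. Nie, Brunskill and Wager (2021) learn when to start treatment on a discrete grid.

In continuous time, Lok (2008) developed martingale estimating equations for structural nested models, in which effects are measured relative to withholding treatment. Røysland (2011) and Rytgaard, Gerds and van der Laan (2022) evaluate specified interventions. Jia and Zhou (2023) characterize an optimal advantage rate jointly with the value function, for Markov diffusions with entropy regularization. Closest to our control problem are the backward equations with constrained jumps of Kharroubi, Ma, Pham and Zhang (2010) and Fuhrman, Pham and Zeni (2016). There the optimum is singled out as the smallest solution, a property that involves the law of the whole process. We know of no earlier characterization of optimal timing through the regrets alone, and of no rates for estimating these regrets.

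Two difficulties arise. The first is that waiting is a decision made at every instant, so Murphy's normalization must be replaced. The second is that the cost of waiting is not attached to any observed decision, so the differences between candidate regrets, which she uses as regressors, can miss it entirely.

Sections 2 and 3 deal with the first difficulty, and Section 4 gives the resulting characterization (Theorem 2). Section 4 also constructs regressors that overcome the second difficulty. They yield a quantitative form of the characterization (Theorem 3) and an estimator (Theorem 4). Section 5 shows that the exponents in both are best possible. All proofs are collected in the appendix.

## 2) Regimes and Dynamic Programming in Continuous Time

Time runs over $[0,1]$. A subject's history is a complete, right continuous filtration $(\mathcal F_t)$, which may record any status process. A square integrable response $Y$ is observed at the end. Decisions $(T_i,A_i)$ form a marked point process with distinct times in $(0,1]$. The treatments $A_i$ lie in a Borel subset $\mathcal A$ of a Euclidean space.

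There are $K$ *scheduled* decisions, at fixed times $t_1<\dots<t_K$. Given $\mathcal F_{t_j-}$, the treatment at $t_j$ has law $p_{t_j}(da)$. There are also at most $L$ *unscheduled* decisions, with predictable intensity kernel $\lambda_t(da)$ satisfying $\lambda_t(\mathcal A)\le\Lambda$. The compensator of the decisions is thus

$$\nu(dt,da)=\lambda_t(da)\,dt+\sum_{j=1}^K p_{t_j}(da)\,\delta_{t_j}(dt), \tag{1}$$

and its total mass is at most $\bar\nu=\Lambda+K$. Murphy's setting has $L=0$ and countable $\mathcal A$, with the $j$th status revealed shortly before $t_j$.

Let $\mathcal H$ be the class of predictable functions $h(t,a)$ with $E\int h^2d\nu<\infty$, and put

$$I_t(h)=\sum_{T_i\le t}h(T_i,A_i)-\int_{(0,t]\times\mathcal A}h\,d\nu. \tag{2}$$

Call $h$ *centered* if $\int h(t_j,a)p_{t_j}(da)=0$ for every $j$. Centering does not change the martingale $I(h)$, and for centered $h$ we have $EI_1(h)^2=E\int h^2d\nu$. Hence $\mathcal T=\{I_1(h):h\in\mathcal H\}$ is a closed subspace of $L^2$.

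A *regime* replaces $\nu$ by $\rho\nu$. Here $\rho(t,a)\ge0$ is bounded and predictable, and $\int\rho(t_j,a)p_{t_j}(da)=1$ for every $j$. Its weight is the bounded martingale

$$W^\rho_t=\prod_{T_i\le t}\rho(T_i,A_i)\,\exp\Big\{\int_0^t\!\!\int(1-\rho)\,\lambda_s(da)\,ds\Big\}=1+I_t\big(W^\rho_-(\rho-1)\big). \tag{3}$$

Write $P_\rho$ for the law with density $W_1^\rho$ and $E_\rho$ for its expectation. As in Røysland (2011), the assumption of no unmeasured confounders is expressed by taking $E_\rho Y$ to be the mean response that regime $\rho$ would produce. This assumption gives the results their causal meaning, and the proofs do not use it.

The bound on $\rho$ may be as large as we like, so a regime can act with an arbitrarily short delay. Rules that act instantly appear as limits. To attribute the limiting mean response to such a rule, one must also assume that vanishing delays have vanishing effect.

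Let $\Pi_s$ be the set of regimes with $\rho=1$ on $(0,s]$. The optimal benefit-to-go is

$$J_s=\operatorname*{ess\,sup}_{\rho\in\Pi_s}E[W_1^\rho Y\mid\mathcal F_s]. \tag{4}$$

## 3) The Regret Functions

A regret is now a pair $\mu=(g,B)$. The predictable function $g(t,a)\ge0$ is the regret for giving treatment $a$ at time $t$. The process $B$ accumulates the regret for waiting. It is predictable, nondecreasing and right continuous, with $B_0=0$. The total regret up to time $t$ is

$$C^\mu_t=\sum_{T_i\le t}g(T_i,A_i)+B_t. \tag{5}$$

We call $\mu$ a *candidate* if $C_1^\mu\in L^2$ and if, almost surely, for every $\eta>0$:

**(N1)** $p_{t_j}\{a:g(t_j,a)\le\eta\}>0$ for each $j$;

**(N2)** $B_t=B_s$ whenever $s<t$ and $\int_s^t\lambda_u\{a:g(u,a)\le\eta\}\,du=0$.

Condition (N1) is Murphy's normalization. Condition (N2) says that a period of waiting is charged only if decisions with arbitrarily small regret were available during it. Both conditions are checked path by path. They involve $\nu$ only through its null sets, and they require no knowledge of how the status evolves.

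**Theorem 1:** If $E[Y\mid\mathcal F_1]$ is bounded, there is a candidate $\mu$ such that, for every $s\in[0,1]$ and $\rho\in\Pi_s$,

$$J_s-E[W^\rho_1Y\mid\mathcal F_s]=E\big[W^\rho_1(C^{\mu}_1-C^{\mu}_s)\,\big|\,\mathcal F_s\big]\quad a.s. \tag{6}$$

We denote a candidate that satisfies (6) by $\mu_0$ and call it the true regret. According to (6), the shortfall of any regime is the expected regret that it accumulates.

The decomposition behind (6) follows the optional decomposition argument of El Karoui and Quenez (1995) and Kramkov (1996). What we add is that the pathwise condition (N2) is equivalent to minimality (Lemma 1). This condition is related to the Skorokhod condition for reflected backward equations (El Karoui et al., 1997) and to its extension to irregular obstacles by Peng and Xu (2005).

## 4) Estimation

Write $R_\mu=Y+C_1^\mu$ for the response corrected by a candidate $\mu$.

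**Theorem 2:** In the setting of Section 2, the following are equivalent for a candidate $\mu$.

(a) For every $h\in\mathcal H$,

$$E\big[R_\mu^2\big]\le E\big[\{R_\mu-I_1(h)\}^2\big]. \tag{7}$$

(b) $E_\rho R_\mu$ is the same for every regime $\rho$.

(c) $\mu$ satisfies (6).

At most one candidate has these properties: $g$ is determined $dP\,d\nu$ almost everywhere, and $B$ up to indistinguishability. If $E[Y\mid\mathcal F_1]$ is bounded, exactly one candidate has them.

This contains Theorem 2 of Murphy (2003). When $L=0$, condition (N2) forces $B=0$. Her $j$th inequality is (7) for functions $h$ that vanish off $t_j$, with an $\mathcal F_{t_j-}$-measurable term subtracted inside both squares. That term is orthogonal to $I_1(h)$, so her system is equivalent to (7). Her regrets satisfy the system, and uniqueness gives her conclusion.

Next we ask how close a candidate must be to the truth when (7) nearly holds. For the rest of this section we assume:

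**Positivity:** *$\mathcal A$ is finite, and each of $\lambda_t(a)$ and $p_{t_j}(a)$ is either zero or at least $\epsilon$, where $0<\epsilon\le1$.*

A treatment is *available* when its intensity, or at a scheduled time its probability, is positive. We call a candidate *regular* if:

- $g$ is bounded, and $B_t=\int_0^tb_s\,ds$ for a bounded predictable $b\ge0$;
- whenever $b_t>0$, some available treatment has $g(t,a)=0$.

The second requirement follows from (N2), for almost every $t$, if the minimum of $g(t,\cdot)$ over available treatments is continuous at almost every $t$.

For candidates $\mu=(g,B)$ and $\mu'=(g',B')$ define

$$\|\mu-\mu'\|^2=E\big(C_1^\mu-C_1^{\mu'}\big)^2+E\int(g-g')^2d\nu. \tag{8}$$

If both are regular, put $\ell(\mu,\mu')=\sup|b-b'|$, the supremum being over times and histories. Let $\Gamma(\mu)$ be the supremum over $h$ of the left side of (7) minus the right side. From here on $c$ denotes a positive constant that depends only on $K,L,\Lambda,\epsilon$ and may change from line to line.

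**Theorem 3:** Assume positivity, and suppose that $\mu$ and the true regret $\mu_0$ are regular. Then

$$\|\mu-\mu_0\|^2\le c\Big\{\Gamma(\mu)+\Gamma(\mu)^{\frac1{L+1}}\,\ell(\mu,\mu_0)^{\frac{2L}{L+1}}\Big\}. \tag{9}$$

The supremum that defines $\Gamma$ is over too large a class to be estimated. However, the proof uses a single element of $\mathcal T$ for each pair of candidates, and this element can be computed from a subject's record and $\nu$.

To define it, fix $M\ge1$. The *rule of $\mu$ at speed $M$* makes unscheduled decisions with intensity $M$ while $b_t>0$, and makes none otherwise. At every decision, scheduled or not, it gives the first available treatment with $g(t,a)=0$. Let $W^\mu(s)$ be the final weight (3) of the regime that has $\rho=1$ before $s$ and follows this rule on $[s,1]$. Then

$$0\le W^\mu(s)\le w,\qquad w=e^\Lambda\epsilon^{-(K+L)}M^L.$$

For regular $\mu,\mu'$ define the random measures

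$$F^\pm(ds)=(b_s-b'_s)^\pm\,ds+\sum_a\{g(s,a)-g'(s,a)\}^\pm\,\nu(ds,a),$$

and set

$$Z=C_1^\mu-C_1^{\mu'}-\int W^\mu(s)\,F^+(ds)+\int W^{\mu'}(s)\,F^-(ds),\qquad U^{\mu,\mu'}=\frac{Z}{48(\bar\nu+2)w}. \tag{10}$$

Thus, wherever one candidate charges more than the other, $Z$ reweights the rest of the record toward the rule of the candidate that charges more.

Let $\mathcal M$ be a finite set of regular candidates. Let $\mathcal P$ be a finite set of compensators of the form (1), all with the same $\Lambda$, $\epsilon$ and available treatments as $\nu$. Choose $\hat\nu\in\mathcal P$ by maximizing the likelihood of the decisions of $n$ independent subjects. When $\nu$ is known, take $\mathcal P=\{\nu\}$. Compute (10) with $\hat\nu$, write $\mathbb P_n$ for the sample average, and let

$$\hat\mu\in\arg\min_{\mu\in\mathcal M}\ \max_{\mu'\in\mathcal M}\ \mathbb P_n\Big[R_\mu^2-\big(R_\mu-U^{\mu,\mu'}\big)^2\Big]. \tag{11}$$

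Selection by pairwise comparisons is a standard device (Birgé, 2006; Dikkala et al., 2020). The new ingredient is the regressor (10).

**Theorem 4:** Assume positivity, $0\le Y\le1$ and $\nu\in\mathcal P$, and suppose that $g,b\le1$ for all members of $\mathcal M$. Put

$$r_n=\min_{\mu\in\mathcal M}\|\mu-\mu_0\|^2+\frac{\log(2|\mathcal M||\mathcal P|)}{n}.$$

(a) For every $M\ge1$, $E\|\hat\mu-\mu_0\|^2\le c(M^Lr_n+1/M)$. In particular, if $r_n\le1$ and $M=r_n^{-1/(L+1)}$, then

$$E\|\hat\mu-\mu_0\|^2\le c\,r_n^{1/(L+1)}.$$

(b) Suppose that $\ell(\mu,\mu')\le\kappa\|\mu-\mu'\|$ for all $\mu,\mu'\in\mathcal M$. If $M\ge\max(1,c\kappa^2)$, then $E\|\hat\mu-\mu_0\|^2\le cM^Lr_n$.

**Further Comments:**

(1) Part (b) gives nearly parametric rates. Let $\mu_\beta$, with $\beta$ in a bounded subset of $\mathbb R^d$, be a correct model of regular candidates with $g,b\le1$. Suppose that $g$ and $b$ are uniformly Lipschitz in $\beta$, and that $\|\mu_\beta-\mu_{\beta'}\|$ is at least a constant times $|\beta-\beta'|$. With $\nu$ known, take for $\mathcal M$ a $1/n$-net with $O(n^d)$ points and for $M$ a large constant. Then $E|\hat\beta-\beta_0|^2=O(\log n/n)$.

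The fitted rule can be run at any speed $M'$, and its expected fitted regret is then at most $L/M'$. By (6), its mean response is within $L/M'+O_P(\sqrt{\log n/n})$ of the optimum, uniformly in $M'$. So weights of bounded size suffice to learn a rule that acts arbitrarily fast.

(2) An example with one treatment and $K=0$ is $g=(\beta^T\phi_t)^+$ and $b=(\beta^T\phi_t)^-1\{\lambda_t>0\}$, where $\phi_t$ is a bounded predictable vector with $|\beta^T\phi_t|\le1$. The rule is to treat when $\beta^T\phi_t<0$. The lower bound required in comment (1) holds if

$$E\int\phi_t\phi_t^T\,1\{\beta^T\phi_t\ge0\text{ for all }\beta\text{ in the model}\}\,\lambda_t\,dt$$

is nonsingular.

(3) Criterion (11) is not solved one decision at a time. Parameters may therefore be shared across decisions, and between $g$ and $b$. Theorem 4 also allows the model to be wrong, in which case $\mu_0$ need not be regular.

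## 5) A Lower Bound and Further Discussion

The loss of exponent caused by each unscheduled decision cannot be avoided by any estimator.

**Theorem 5:** Let $L\ge1$ and let $1\le q\le n$ be integers. There are $2^q$ laws with $K=0$, one treatment, a binary response, and known unit intensity until the $L$th decision, whose true regrets are regular with $g,b\le1$, and for which every estimator $\tilde\mu$ satisfies

$$\max E\|\tilde\mu-\mu_0\|^2\ge c\,(q/n)^{1/(L+1)}.$$

The maximum is over the $2^q$ laws. Moreover, no bound of the form $\|\mu-\mu_0\|^2\le c\,\Gamma(\mu)^\gamma$ with $\gamma>1/(L+1)$ holds uniformly over such laws and regular candidates with $g,b\le1$.

Take $\mathcal M$ to be the set of these $2^q$ regrets. Theorem 5 then matches Theorem 4(a) in both $n$ and $\log|\mathcal M|$. Even for a single decision about when to start treatment, the worst case root mean squared error is of order $n^{-1/4}$. Every candidate in the construction has $g=0$. Regressors formed from $g-g'$ alone, which would be the direct analog of Murphy's, therefore vanish there.

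**Discussion:**

The bound on the number of decisions cannot simply be dropped from Theorem 2. If decisions follow a Poisson process and $Y=0$, then both $(g,B_t)=(0,0)$ and $(g,B_t)=(0,t)$ satisfy (N2) and (7). The second pair recommends acting again immediately, without end.

The characterization allows continuous doses, but our rates assume finitely many treatments. The constants grow exponentially in $K+L$. Like Murphy's estimator, (11) needs a correct model for the assignment of treatment. A doubly robust version, and an efficient way to compute (11) in large models, remain to be developed.

## 6) References

Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, **42**, 273–325.

Dellacherie, C. and Meyer, P.-A. (1982) *Probabilities and Potential B.* Amsterdam: North-Holland.

Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020) Minimax estimation of conditional moment models. *Advances in Neural Information Processing Systems*, **33**.

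El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S. and Quenez, M.-C. (1997) Reflected solutions of backward SDE's, and related obstacle problems for PDE's. *Annals of Probability*, **25**, 702–737.

El Karoui, N. and Quenez, M.-C. (1995) Dynamic programming and pricing of contingent claims in an incomplete market. *SIAM Journal on Control and Optimization*, **33**, 29–66.

Fuhrman, M., Pham, H. and Zeni, F. (2016) Representation of non-Markovian optimal stopping problems by constrained BSDEs with a single jump. *Electronic Communications in Probability*, **21**.

Henderson, R., Ansell, P. and Alshibani, D. (2010) Regret-regression for optimal dynamic treatment regimes. *Biometrics*, **66**, 1192–1201.

Jacod, J. and Shiryaev, A.N. (2003) *Limit Theorems for Stochastic Processes*, 2nd edn. Berlin: Springer.

Jia, Y. and Zhou, X.Y. (2023) q-Learning in continuous time. *Journal of Machine Learning Research*, **24**(161).

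Kharroubi, I., Ma, J., Pham, H. and Zhang, J. (2010) Backward SDEs with constrained jumps and quasi-variational inequalities. *Annals of Probability*, **38**, 794–840.

Kramkov, D.O. (1996) Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. *Probability Theory and Related Fields*, **105**, 459–479.

Lewis, G. and Syrgkanis, V. (2021) Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

Lok, J.J. (2008) Statistical modeling of causal effects in continuous time. *Annals of Statistics*, **36**, 1464–1507.

Murphy, S.A. (2003) Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, **65**, 331–355.

Nie, X., Brunskill, E. and Wager, S. (2021) Learning when-to-treat policies. *Journal of the American Statistical Association*, **116**, 392–409.

Peng, S. and Xu, M. (2005) The smallest g-supermartingale and reflected BSDE with single and double $L^2$ obstacles. *Annales de l'Institut Henri Poincaré B*, **41**, 605–630.

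Robins, J.M. (2004) Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. New York: Springer.

Røysland, K. (2011) A martingale approach to continuous-time marginal structural models. *Bernoulli*, **17**, 895–915.

Rytgaard, H.C., Gerds, T.A. and van der Laan, M.J. (2022) Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Annals of Statistics*, **50**, 2469–2491.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation.* New York: Springer.

## 7) Appendix

We use the following standard facts (Dellacherie and Meyer, 1982, chs. VI–VII; Jacod and Shiryaev, 2003, chs. I–III).

- A supermartingale with right continuous mean has a right continuous version with left limits.
- Both parts of the Doob–Meyer decomposition of a bounded supermartingale are square integrable.
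- A predictable martingale of finite variation is constant.
- Under $P_\rho$ the decisions have compensator $\rho\nu$.

For $C$ of the form (5) and stopping times $\sigma\le\tau$, projection and compensation give

$$E_\rho[C_\tau-C_\sigma]=E\int_{(\sigma,\tau]}W^\rho_{t-}\Big\{dB_t+\int_{\mathcal A}g\rho\,\nu(dt,da)\Big\}. \tag{12}$$

**Lemma 1:** Suppose that $(g,B)$ meets every requirement on a candidate except possibly (N2). Then (N2) holds if and only if

$$\inf_{\rho\in\Pi_s}E_\rho[C_1-C_s]=0\quad\text{for every }s\in[0,1]. \tag{13}$$

*Proof:* Fix $s$ and $\eta>0$, and put $O_t=\int_0^t\lambda_u\{a:g(u,a)\le\eta\}\,du$.

Suppose that (N2) holds. Let $\tau_0=s$, and let $\tau_i$ be the first decision time after $\tau_{i-1}$, or 1 if there is none. Then $\tau_{K+L+1}=1$. Put $q_j=p_{t_j}\{g\le\eta\}$, which is positive by (N1).

We define $\rho$ on $(\tau_{i-1},\tau_i]$ using a constant $M_i\ge1$. At unscheduled times set $\rho=M_i1\{g\le\eta\}$. At $t_j$ set $\rho=1\{g\le\eta\}/q_j$ if $q_j\ge1/M_i$, and $\rho=1$ otherwise. Once $M_1,\dots,M_{i-1}$ are fixed, there is a constant $a_i$, not depending on $M_i$, such that

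$$W^\rho_{t-}\le a_i\exp\{-M_i(O_t-O_{\tau_{i-1}})\},\qquad t\in(\tau_{i-1},\tau_i].$$

This interval contains at most one decision. Under $P_\rho$ its regret is at most $\eta$, unless it is scheduled and $q_j<1/M_i$. Therefore

$$E_\rho[C_{\tau_i}-C_{\tau_{i-1}}]\le\eta+a_iE\Big[C_11\{\min_jq_j<1/M_i\}\Big]+a_iE\int_{(\tau_{i-1},\tau_i]}e^{-M_i(O_t-O_{\tau_{i-1}})}\,dB_t.$$

By (N2) and the continuity of $O$, the set $\{t>\tau_{i-1}:O_t=O_{\tau_{i-1}}\}$ has $dB$-measure zero. By dominated convergence the last two terms tend to zero as $M_i\to\infty$. Choose $M_1,M_2,\dots$ in turn so that each interval contributes at most $2\eta$. Then $E_\rho[C_1-C_s]\le2\eta(K+L+1)$, which proves (13).

Conversely, suppose that (13) holds. Let $\tau$ be the smaller of $\tau_1$ and $\inf\{t>s:O_t>O_s\}$. For $\rho\in\Pi_s$ put $X_t=\int_s^t\!\int\rho\,\lambda_u(da)\,du$. On $(s,\tau]$ we have $W^\rho_{t-}\ge e^{-X_t}$, and $g>\eta$ almost everywhere for $\lambda_t(da)\,dt$. By (12),

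$$E_\rho[C_1-C_s]\ge E\big[e^{-X_\tau}(B_\tau-B_s)+\eta(1-e^{-X_\tau})\big]\ge E\min(B_\tau-B_s,\eta).$$

The right side does not depend on $\rho$. Hence $B_\tau=B_s$ almost surely, simultaneously for all rational $s$ and $\eta$.

Now let $O$ be constant on $[u,v]$, and cut $(u,v]$ at the decision times. For each piece $(u',v']$ and each rational $s\in(u',v')$ we have $\tau\ge v'$, so $B_{v'}=B_s$. Letting $s\downarrow u'$ gives $B_{v'}=B_{u'}$. This proves (N2) for rational $\eta$, and by monotonicity in $\eta$ for all $\eta$. ∎

**Proof of Theorem 1:** Regimes in $\Pi_s$ can be pasted together on events of $\mathcal F_s$. So the family in (4) is directed upward, and $J_s$ is the increasing limit of a sequence of its members. Pasting a regime on $(s,t]$ to such a sequence for $J_t$ shows that $J$ is a bounded supermartingale under every $P_\rho$ with $\rho$ bounded away from zero. This includes $P$.

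For $\rho\in\Pi_s$, let $\rho^t\in\Pi_t$ agree with $\rho$ after $t$. Then $EJ_t\ge E_{\rho^t}Y\to E_\rho Y$ as $t\downarrow s$. Thus $EJ_t$ is right continuous, and we take a right continuous version of $J$.

Apply the Doob–Meyer decomposition and project the terminal value of the martingale part on $\mathcal T$. This gives

$$J=J_0+\Phi+I(h)-V,$$

where $h\in\mathcal H$ is centered, $\Phi$ is a martingale with $\Phi_0=0$ and $\Phi_1\perp\mathcal T$, and $V$ is predictable, nondecreasing and square integrable. By (3), $1_G(W^\rho_1-W^\rho_s)\in\mathcal T$ for every $G\in\mathcal F_s$. Hence $\Phi$ is a martingale under every $P_\rho$. So is $I(h)-\int h(\rho-1)\,d\nu$. For $\rho$ bounded away from zero, uniqueness of the Doob–Meyer decomposition under $P_\rho$ shows that

$$V_t-\int_{(0,t]\times\mathcal A}h(\rho-1)\,d\nu\quad\text{is a.s. nondecreasing.} \tag{14}$$

First take $\rho=1+k1\{h>0\}$ at unscheduled times and $\rho=1$ at scheduled times. Letting $k\to\infty$ in (14) shows that $h\le0$ almost everywhere for $\lambda_t(da)\,dt$.

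Next take $\rho=1/k$ at unscheduled times. At $t_j$ take $\rho$ proportional to $\exp(kh_k)$, where $h_k$ is $h$ truncated to $[-k,k]$. Let $\bar h_j$ be the essential supremum of $h(t_j,\cdot)$ under $p_{t_j}$. For $x<x'<\bar h_j$ and large $k$,

$$\rho\le e^{k(x-x')}/p_{t_j}\{h>x'\}\quad\text{on }\{h\le x\}.$$

It follows that $\int h\rho\,dp_{t_j}\to\bar h_j$. Passing to the limit in (14), each $\bar h_j$ is finite and the predictable process

$$B_t=V_t+\int_0^t\!\!\int h\,\lambda_u(da)\,du-\sum_{t_j\le t}\bar h_j$$

is nondecreasing.

Put $g=(-h)^+$ at unscheduled times and $g=(\bar h_j-h)^+$ at $t_j$. Then (N1) holds, and $C=V-I(h)$ is square integrable. Moreover $J+C=J_0+\Phi$ is a martingale under every regime, and $J_1=E[Y\mid\mathcal F_1]$. This gives (6). Applying (6) along a sequence that attains $J_s$ gives (13), and Lemma 1 gives (N2). ∎

**Proof of Theorem 2:** Since $\mathcal H$ is a linear space, (a) says that $R_\mu\perp\mathcal T$.

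Assume (a). For $\rho\in\Pi_s$ and $G\in\mathcal F_s$ we have $1_G(W_1^\rho-1)\in\mathcal T$. Therefore

$$E[W_1^\rho Y\mid\mathcal F_s]=E[R_\mu\mid\mathcal F_s]-C^\mu_s-E[W_1^\rho(C^\mu_1-C^\mu_s)\mid\mathcal F_s].$$

The last conditional expectation is nonnegative, and by Lemma 1 its essential infimum over $\rho$ is zero. Hence

$$J_s=E[R_\mu\mid\mathcal F_s]-C^\mu_s, \tag{15}$$

and (c) follows. Taking $s=0$ in (c) gives (b).

Assume (b). For bounded centered $h$ and small $|u|$, the function $\rho=1+uh$ is a regime, and $W_1^\rho=1+uI_1(h)+O(u^2)$ uniformly. Thus $E[R_\mu I_1(h)]=0$. Such variables $I_1(h)$ are dense in $\mathcal T$, so (a) holds.

For uniqueness, suppose that $\mu$ and $\mu'$ both satisfy (a), and put $D=C^\mu-C^{\mu'}$. By (15), $D$ is a martingale. The process $D-I(g-g')$ is then a predictable martingale of finite variation that starts at zero, so it vanishes. Thus $D_1=I_1(g-g')$ lies in $\mathcal T$. But $D_1=R_\mu-R_{\mu'}$ is also orthogonal to $\mathcal T$, so $D=0$.

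The centered version of $g-g'$ therefore vanishes almost everywhere. So $g=g'$ at unscheduled times, and at each $t_j$ the two differ by a quantity that does not depend on $a$. This quantity is zero by (N1). Now $D=0$ gives $B=B'$. Existence follows from Theorem 1. ∎

**Lemma 2:** Assume positivity. Let $\mu,\mu'$ be regular, and write $D=C^\mu-C^{\mu'}$, $U=U^{\mu,\mu'}$ and $\ell=\ell(\mu,\mu')$. Then $U\in\mathcal T$ and

$$\|\mu-\mu'\|^2\le384(\bar\nu+2)w\,\big\{E[UD_1]-2EU^2\big\}+c\,\ell^2/M.$$

*Proof:* Put $y=\|\mu-\mu'\|$. The measures $F^\pm$ have bounded predictable densities with respect to the nonrandom measure $ds+\sum_j\delta_{t_j}$. By Fubini's theorem we may therefore condition on $\mathcal F_{s-}$ inside their integrals.

Since $dD=dI(g-g')+F^+-F^-$, we have

$$Z=I_1(g-g')-\int\{W^\mu(s)-1\}\,F^+(ds)+\int\{W^{\mu'}(s)-1\}\,F^-(ds).$$

By (3), $f\{W^\mu(s)-1\}\in\mathcal T$ for every bounded $\mathcal F_{s-}$-measurable $f$, and the same holds for $\mu'$. So $Z$ is orthogonal to $\mathcal T^\perp$, that is, $Z\in\mathcal T$.

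We first bound $E[ZD_1]$ from below. On $\{W^\mu(s)>0\}$ every decision in $[s,1]$ has $g=0$, so the jumps of $D$ in that interval are nonpositive. Between jumps $D$ has slope $b-b'\le\ell1\{b>0\}$. Under the rule of $\mu$, the count of unscheduled decisions has intensity $M1\{b>0\}$ and never exceeds $L$. Hence

$$E[W^\mu(s)(D_1-D_{s-})\mid\mathcal F_{s-}]\le\ell L/M.$$

By symmetry,

$$E[W^{\mu'}(s)(D_1-D_{s-})\mid\mathcal F_{s-}]\ge-\ell L/M.$$

Both weights have conditional mean one. By the Cauchy–Schwarz inequality, the expected total mass of $F^++F^-$ is at most $\ell+\bar\nu^{1/2}y$. Thus

$$E[ZD_1]\ge ED_1^2-E\int D_{s-}\,(F^+-F^-)(ds)-\frac{\ell L}{M}\big(\ell+\bar\nu^{1/2}y\big).$$

Because $\int D_-\,dI(g-g')$ is a martingale, integration by parts gives

$$E\int D_{s-}\,(F^+-F^-)(ds)=E\int D_{s-}\,dD_s=\tfrac12ED_1^2-\tfrac12E\int(g-g')^2d\nu.$$

Combining the last two displays and using $M\ge1$,

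$$E[ZD_1]\ge\tfrac12y^2-\frac{\ell L}{M}\big(\ell+\bar\nu^{1/2}y\big)\ge\tfrac14y^2-(L+L^2\bar\nu)\frac{\ell^2}{M}. \tag{16}$$

Next we bound $EZ^2$. Formula (3) gives

$$W^\mu(s)\le w\exp\Big\{-M\int_s^11\{b_u>0\}\,du\Big\}.$$

Since $(b-b')^+\le\ell1\{b>0\}$, we have on every path

$$X^+:=\int_0^1(b_s-b_s')^+W^\mu(s)\,ds\le\ell w\int_0^11\{b_s>0\}\,e^{-M\int_s^11\{b_u>0\}du}\,ds\le\frac{\ell w}{M}.$$

Also $EX^+\le\ell$, so $E(X^+)^2\le\ell^2w/M$. The same bound holds for $X^-=\int(b_s-b'_s)^-W^{\mu'}(s)\,ds$.

The remaining terms of (10) that contain weights combine to $X^g=\int(g-g')W^*\,d\nu$. Here $W^*(s,a)$ equals $W^\mu(s)$ where $g>g'$ and $W^{\mu'}(s)$ elsewhere. By the Cauchy–Schwarz inequality,

$$E(X^g)^2\le\bar\nu w\,E\int(g-g')^2W^*d\nu=\bar\nu w\,E\int(g-g')^2d\nu.$$

As $Z=D_1-X^g-(X^+-X^-)$ with $X^\pm\ge0$,

$$EZ^2\le3(\bar\nu+2)w\,(y^2+\ell^2/M). \tag{17}$$

Put $\theta=1/\{48(\bar\nu+2)w\}$, so that $U=\theta Z$. By (16) and (17),

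$$E[UD_1]-2EU^2\ge\theta\,(y^2/8-c\ell^2/M),$$

which is the assertion. ∎

**Proof of Theorem 3:** Apply Lemma 2 with $\mu'=\mu_0$. Since $U\in\mathcal T$ and $R_{\mu_0}\perp\mathcal T$,

$$2E[UD_1]-EU^2=ER_\mu^2-E(R_\mu-U)^2\le\Gamma(\mu).$$

Hence $\|\mu-\mu_0\|^2\le c\{M^L\Gamma(\mu)+\ell^2/M\}$ for every $M\ge1$. Take $M=\max\{1,(\ell^2/\Gamma(\mu))^{1/(L+1)}\}$, or let $M\to\infty$ if $\Gamma(\mu)=0$. ∎

**Proof of Theorem 4:** Let $\mu^\circ\in\mathcal M$ be closest to $\mu_0$, and put $\eta=\|\mu^\circ-\mu_0\|$. Suppose first that $\nu$ is known.

The summand in (11) is $G(\mu,\mu')=2UR_\mu-U^2$, with $U=U^{\mu,\mu'}$. Both $|U|$ and $|R_\mu|$ are at most $c$, uniformly in $M$, so $|G|\le c|U|$. Fix $x>0$. By Bernstein's inequality, with probability at least $1-4|\mathcal M|e^{-x}$,

$$|\mathbb P_nG-EG|\le\tfrac12EU^2+cx/n$$

for all ordered pairs of which one member is $\mu^\circ$. We work on this event.

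Since $U\perp R_{\mu_0}$, we have $|E[UR_{\mu^\circ}]|\le\eta(EU^2)^{1/2}$. Therefore, for every $\mu'$,

$$\mathbb P_nG(\mu^\circ,\mu')\le2\eta(EU^2)^{1/2}-\tfrac12EU^2+cx/n\le2\eta^2+cx/n.$$

By the definition of $\hat\mu$, the last bound also holds for $\mathbb P_nG(\hat\mu,\mu^\circ)$. On the other hand, for every $\mu\in\mathcal M$, with $U=U^{\mu,\mu^\circ}$ and $D=C^\mu-C^{\mu^\circ}$,

$$\mathbb P_nG(\mu,\mu^\circ)\ge2E[UD_1]-\tfrac52EU^2-\eta^2-cx/n.$$

Taking $\mu=\hat\mu$ and applying Lemma 2,

$$\|\hat\mu-\mu^\circ\|^2\le c\big\{M^L(\eta^2+x/n)+\ell(\hat\mu,\mu^\circ)^2/M\big\}. \tag{18}$$

Now let $\nu$ be estimated. For $\nu'\in\mathcal P$ the ratio $d\nu'/d\nu$ is a regime. Its law $P'$ has a density with respect to $P$ that lies in $[1/c,c]$, so the distances (8) under $P'$ and $P$ are equivalent. The regimes relative to $\nu'$ generate the same laws as those relative to $\nu$. By Theorem 2(b), $\mu_0$ is therefore also the true regret under $P'$.

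It follows that, for a suitable $c$, the estimator computed with $\nu'$ violates (18) with $(P')^n$-probability at most $4|\mathcal M|e^{-x}$. On $\{\hat\nu=\nu'\}$ the likelihood ratio $d(P')^n/dP^n$ is at least one. So the $P^n$-probability that $\hat\nu=\nu'$ and (18) fails obeys the same bound. Summing over $\nu'$ shows that (18) holds with probability at least $1-4|\mathcal M||\mathcal P|e^{-x}$.

For (a), use $\ell\le1$ in (18). For (b), the last term of (18) is at most $\frac12\|\hat\mu-\mu^\circ\|^2$ once $M\ge2c\kappa^2$, and it can be moved to the left side. In both cases, integrate the tail bound over $x$ and use $\|\hat\mu-\mu_0\|\le\|\hat\mu-\mu^\circ\|+\eta$. ∎

**Proof of Theorem 5:** Put $\delta=1/\lceil16(n/q)^{1/(L+1)}\rceil$, and let $i$ range over $0,\dots,1/\delta-1$. The history is generated by three independent ingredients:

- a baseline variable $X$, uniform on $\{1,\dots,q\}$;
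- independent fair signs $\xi_i$, with $\xi_i$ revealed at time $i\delta$;
- the first $L$ points $T_1<\dots<T_L$ of a unit rate Poisson process, of which those in $[0,1]$ are the decisions.

Thus $\lambda_t=1\{t\le T_L\}$. Define

$$e_i=\xi_i1\{T_1>i\delta\},\qquad\Psi=\delta\sum_ie_i,\qquad S=\sum_ie_i\{(i+1)\delta-T_L\}^+.$$

For $\omega\in\{-1,1\}^q$ let $\mu^\omega$ have $g=0$ and

$$b_t=\tfrac18(1+\omega_Xe_i)\,1\{t\le T_L\},\qquad t\in(i\delta,(i+1)\delta].$$

This is a regular candidate, and its total regret is $\frac18\{T_L\wedge1+\omega_X(\Psi-S)\}$.

At most one term of $S$ is nonzero. Moreover $|S|\le\delta$, and $S=0$ unless $T_L-T_1\le\delta$. Hence

$$ES^2\le\delta^{L+1}. \tag{19}$$

Under $P_\omega$ let $Y$ be binary with

$$E_\omega[Y\mid\mathcal F_1]=\tfrac12-\tfrac18(T_L\wedge1)+\tfrac18\omega_XS\in[\tfrac14,\tfrac34].$$

Then $E_\omega[R_{\mu^\omega}\mid\mathcal F_1]=\frac12+\frac18\omega_X\Psi$. For $h\in\mathcal H$,

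$$E[\omega_Xe_iI_1(h)]=E[\omega_Xe_iI_{i\delta}(h)]=0.$$

For $i=0$ this holds because $I_0(h)=0$. For $i\ge1$ it holds because there is almost surely no decision at $i\delta$, and $\xi_i$ is independent of $\mathcal F_{i\delta-}$. By Theorem 2, $\mu^\omega$ is the true regret under $P_\omega$.

We have $E\Psi^2=\delta^2\sum_ie^{-i\delta}\ge\delta/e$. Since $|S|\le\delta\le1/16$, it follows that $E(\Psi-S)^2\ge\delta/9$. So if $\omega$ and $\omega'$ differ in one coordinate,

$$\|\mu^\omega-\mu^{\omega'}\|^2=\frac{E(\Psi-S)^2}{16q}\ge\frac{\delta}{144q}. \tag{20}$$

The Kullback–Leibler divergence between Bernoulli laws with means $u,v\in[\frac14,\frac34]$ is at most $\frac{16}3(u-v)^2$. By (19), the divergence between $P_\omega^n$ and $P_{\omega'}^n$ is at most $n\delta^{L+1}/(3q)\le1/3$. By Pinsker's inequality their total variation distance is at most $1/2$.

We conclude by Assouad's argument (Tsybakov, 2009, ch. 2). The law of the history does not depend on $\omega$, and (8) is a sum of contributions from the strata $\{X=x\}$. Estimate $\omega_x$ by the sign whose regret is closer to $\tilde\mu$ on stratum $x$. If $\omega$ is drawn uniformly, this estimate is wrong with probability at least $1/4$. When it is wrong, (20) and the triangle inequality show that the stratum contributes at least $\delta/(576q)$. The average risk is therefore at least $\delta/2304$. Since $\delta\ge(q/n)^{1/(L+1)}/17$, the first assertion follows.

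For the second assertion take $q=1$, and consider the candidate $\mu^{-1}$ under $P_{+1}$. Its corrected response has conditional mean $\frac12-\frac18\Psi+\frac14S$ given $\mathcal F_1$. Now $\Gamma$ is the squared norm of the projection of the corrected response on $\mathcal T$, and $\frac12-\frac18\Psi$ is orthogonal to $\mathcal T$. So (19) gives $\Gamma(\mu^{-1})\le\delta^{L+1}/16$. By (20), the squared distance from $\mu^{-1}$ to the truth is at least $\delta/144$. Letting $n\to\infty$, so that $\delta\to0$, rules out every exponent $\gamma>1/(L+1)$. ∎
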